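# Limits of Expressive Priors for Bayesian Neural Networks: The Depth Needed for Short Lengthscales with Symmetric Unimodal Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson process radial basis function networks give a prior with nearly constant amplitude and an arbitrarily short lengthscale, using one hidden layer. Their authors left open whether tanh or ReLU units can do the same. We answer this for all feedforward priors whose weights after the first layer are independent, symmetric and unimodal given the hyperparameters. The widths, the first layer and the biases count as hyperparameters and may have any joint law. Suppose that $N\ge7$ lengthscales must fit in an interval on which the variance is constant up to a factor of two. The least number of hidden layers is then $2$ for logistic units and $\log_2\log N+O(1)$ for tanh units, while no depth suffices for ReLU units. The tanh bound comes from a sharp inequality that is uniform in the width. The ReLU result comes from an identity: at every depth, the amplitude $A$ and the local lengthscale $\ell$ satisfy $A''=A/\ell^2$.

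## 1 Introduction

A user of a Gaussian process (GP) chooses separately how large a function is and how quickly it varies. Standard priors for Bayesian neural networks (BNNs) do not offer this choice. Coker et al. (2019) showed that a finite network can. Their model, PoRB-NET, places radial basis units at the points of a Poisson process. Its variance is nearly constant, and the intensity acts as an inverse lengthscale.

That construction uses the fact that a radial unit has a local effect. Its authors name two directions for future work: activations such as tanh and ReLU, and networks with several layers. Approximation theory suggests that the extension should be easy, since two tanh units or three ReLU units make a bump. However, such a bump needs weights that cancel, and independent symmetric weights rarely do.

We therefore ask how many layers are needed to recover the behavior of PoRB-NET. We allow any law for the centers, scales, biases, widths and weight variances. We keep only a feature that PoRB-NET shares with most priors in use: given those quantities, the remaining weights are independent, symmetric and unimodal.

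For this class of priors our contributions are as follows: (i) we prove that the amplitude of a ReLU network determines its lengthscale, so the two cannot be decoupled at any depth; (ii) we prove that a tanh network of any width needs $\log_2\log N-O(1)$ hidden layers to decorrelate inputs at distance $1/N$; (iii) we construct a Poisson process tanh prior that attains this depth up to an additive constant, with $O(N)$ units and an input-dependent lengthscale; and (iv) we show that two hidden layers are necessary and sufficient for logistic units, although logistic and tanh networks represent the same functions.

## 2 Related Work

**Stationary priors for BNNs.** Neal (1996) and Williams (1997) computed the covariances of wide shallow networks. Stationarity can be obtained from radial units (Coker et al., 2019), periodic activations (Meronen et al., 2021), or correlated weights (Matsubara et al., 2021). Tran et al. (2022) fit weight priors to a target GP numerically. Our lower bounds apply to their zero-mean Gaussian and hierarchical priors, whatever the optimizer finds.

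**Obstructions for one hidden layer.** The closest lower bounds concern shallow networks. Theorem 3.3 of *Learning of neural network field theory* (2026) shows that one layer of monotone units cannot match certain stationary covariances, because its increments are never negatively correlated. We use that argument for the depth-one case of Theorem 1. Foong et al. (2020) prove convexity properties of the variance of ReLU networks with one hidden layer. They also show that a second layer removes the restriction when weights have nonzero means. We show that for symmetric weights convexity holds at every depth, and we identify the second derivative. When the biases are also independent and symmetric, the variance is quadratic in the input by the usual moment recursion (He et al., 2015). That recursion fails for general biases.

**Correlations in deep random networks.** Poole et al. (2016) iterate the correlation map of wide networks with i.i.d. Gaussian weights. In that setting, Di Lillo et al. (2025) show that the roughness exponent produced by a step activation decays geometrically with depth. Jonasson et al. (2023) treat finite sign networks with i.i.d. Gaussian weights and no biases. They prove noise stability at bounded depth, and sensitivity to noise $\epsilon$ at depth much larger than $\log(1/\epsilon)$. Our tanh construction uses their Markov chain. The square-root law for one threshold unit is classical; see Peres (2004). These works analyze particular priors or single units. What is new here is that no choice of first layer, biases, widths or weight scales can beat the iterated square root.

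## 3 Background

**Networks.** We take inputs $x\in[0,1]$. A network with activation $\sigma$ and $L$ hidden layers of finite width is
$$
h^1_k(x)=\sigma(s_kx+b^1_k),\qquad
h^l_j=\sigma\Big(b^l_j+\sum_k w^l_{jk}h^{l-1}_k\Big)\ \ (2\le l\le L),\qquad
f=b+\sum_k w_kh^L_k .
$$
If $s_k\ne0$, the center of the $k$-th first-layer unit is $c_k=-b^1_k/s_k$. A network on $\mathbb R^D$ restricts to one of this form on every segment, so our lower bounds hold along segments in every dimension.

**Amplitude and lengthscale.** The amplitude of a prior is $A(x)=\sqrt{\operatorname{Var}f(x)}$. Its local lengthscale $\ell(x)\in[0,\infty]$ is defined by
$$
\ell(x)^{-2}=\mathbb E\Big[\Big(\frac{d}{dx}\frac{f(x)-\mathbb Ef(x)}{A(x)}\Big)^2\Big].
$$
A GP with kernel $\exp(-(x-y)^2/2\ell_0^2)$ has $\ell\equiv\ell_0$.

We also need a notion that does not involve derivatives. For an integer $N$, a prior **resolves $N$ lengthscales** if
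$$
1\le \operatorname{Var}f(x)\le2\ \text{ for all }x,\qquad
|\operatorname{Corr}(f(x),f(y))|\le\tfrac12\ \text{ whenever }|x-y|\ge 1/N. \tag{1}
$$
This does not prescribe the shape of the kernel. Throughout, $x_i=i/N$ for $0\le i\le N$.

**PoRB-NETs.** A homogeneous PoRB-NET has approximately squared exponential covariance, with inverse lengthscale proportional to the intensity (Coker et al., 2019). It therefore resolves $N$ lengthscales with one hidden layer and $O(N)$ units in expectation.

## 4 Symmetric priors and their minimal depth

**Generative model.** First draw a hyperparameter $\omega$ from an arbitrary law. It determines the widths, the first layer and all biases, and it may contain anything else. Given $\omega$, draw the weights $w^l_{jk}$ and $w_k$ independently, from laws that may differ between weights and depend on $\omega$.

We call the prior **symmetric** if each of these laws is symmetric about zero. We call it **symmetric unimodal** if each is also unimodal, with an atom at zero allowed.

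The second class contains zero-mean Gaussian, Laplace, uniform, Student, horseshoe and spike-and-slab priors, together with hierarchical priors on their scales. The centers may follow any finite point process, and the scales and weight variances may depend on the centers. Both classes exclude dependence between a bias and the signs of the later-layer weights.

Under a symmetric prior, negating the output weights shows that $f$ and $2b-f$ have the same law. Hence $\mathbb Ef(x)=\mathbb Eb$ whenever $f(x)$ is integrable. Subtracting this constant from $b$ preserves both classes, so we may assume $\mathbb Ef=0$ when discussing variances. In particular, (1) implies
$$
\mathbb E(f(x_i)-f(x_{i-1}))^2\ge\tfrac12\big(A(x_{i-1})^2+A(x_i)^2\big)\ge1 . \tag{2}
$$

**Theorem 1 (Minimal depth).** *Let $L_\sigma(N)$ be the least number of hidden layers of a symmetric unimodal prior with activation $\sigma$ that resolves $N$ lengthscales. There is a universal constant $C$ such that, for all $N\ge7$,*
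$$
L_{\rm logistic}(N)=2,\qquad |L_{\tanh}(N)-\log_2\log N|\le C,\qquad L_{\rm ReLU}(N)=\infty .
$$

*Proof.* We combine the results of the next three sections. The ReLU case is Corollary 3(a). For tanh, (2) and Theorem 4(a) bound $N^{2^{1-L}}$ by a universal constant, which gives the lower bound.

Next suppose that $L=1$ and $\sigma$ is monotone. Then $\mathbb E(f(y)-f(x))^2=\mathbb E\sum_kw_k^2(h^1_k(y)-h^1_k(x))^2$, and the increments of each $h^1_k$ have one sign. Hence
$$
N\le\sum_{i=1}^N\mathbb E(f(x_i)-f(x_{i-1}))^2\le\mathbb E(f(1)-f(0))^2\le6 .
$$
So logistic networks need two hidden layers.

For both upper bounds, apply Theorem 5 with $\lambda\equiv2N$ and $\eta=1/10$, and multiply $f$ by $\sqrt{3/2}$. The variance lies in $[1.35,1.65]$. The correlations in (1) are at most $(e^{-2}+0.1)/0.9<1/2$ in absolute value. ∎

## 5 Amplitude and lengthscale of ReLU networks

Let $G(x,t)=\min(x,t)\,(1-\max(x,t))$. Derivatives of piecewise linear functions are taken from the right.

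**Theorem 2 (Amplitude determines lengthscale).** *Consider a symmetric prior of any depth with ReLU or leaky ReLU activation. For every convex $C^2$ function $\varphi\ge0$ and every $x\in(0,1)$,*
$$
(1-x)\,\mathbb E\varphi(f(0))+x\,\mathbb E\varphi(f(1))
=\mathbb E\varphi(f(x))+\int_0^1G(x,t)\,\mathbb E\big[\varphi''(f(t))f'(t)^2\big]\,dt . \tag{3}
$$
*If $0<A<\infty$ on $[0,1]$, then $A$ is continuous, $A'$ is locally absolutely continuous on $(0,1)$, and*
$$
A''(x)=A(x)/\ell(x)^2\quad\text{for almost every }x. \tag{4}
$$

Informally, a ReLU unit outputs zero at its kink. The sign of its outgoing weights then has no effect on the value of $f$ at that point, but it reverses the unit's contribution to the kink. Kinks therefore cancel on average, even conditionally on the value of $f$. Appendix A gives the full proof.

**Corollary 3.** *The following hold for the priors of Theorem 2.*

*(a) None of them resolves $N\ge4$ lengthscales.*

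*(b) If $0<A<\infty$ and $\ell\le\ell_0$ almost everywhere, then $\max A/\min A\ge\cosh(1/(2\ell_0))$. For every $\ell_0>0$, equality is attained by a symmetric unimodal ReLU prior with one hidden layer.*

*(c) If $f(0)$, $f(1/2)$ and $f(1)$ have the same law, and this law has a finite first moment, then $f$ is almost surely constant on $[0,1]$.*

A short lengthscale thus forces the amplitude to vary by an exponentially large factor, and depth does not improve this factor at all. Part (c) needs its moment assumption. With independent standard Cauchy weights, $w_1\mathrm{ReLU}(x)+w_2\mathrm{ReLU}(1-x)$ is standard Cauchy at every $x\in[0,1]$.

## 6 A depth lower bound for tanh networks

We call $\sigma$ **tanh-like** if it is odd, nondecreasing and Lipschitz, and $\sigma(t)/t$ is nonincreasing for $t>0$. Examples are tanh, erf, arctan, softsign and hard tanh.

**Theorem 4 (Increments and upcrossings).** *There is a universal constant $C$ such that the following hold for every tanh-like activation, every symmetric unimodal prior with $L$ hidden layers, and every $N\ge1$.*

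*(a) If the variances at the grid points are finite, then*
$$
\sum_{i=1}^N\mathbb E(f(x_i)-f(x_{i-1}))^2\le C\,N^{-2^{1-L}}\sum_{i=0}^N\operatorname{Var}f(x_i).
$$

*(b) With no moment assumption, for every level $y$,*
$$
\mathbb E\,\#\{i: f(x_{i-1})<y\le f(x_i)\}\le C\,N^{1-2^{-L}} .
$$

*Both bounds are sharp. For every $L$ and $N$, some symmetric unimodal tanh prior with positive variance satisfies both reverse inequalities, with $y=0$ and with $1/25$ in place of $C$.*

Part (b) concerns upcrossings, which Coker et al. use as a proxy for inverse lengthscale, counted here on the grid.

We describe the proof informally and give it in full in Appendices B and C. A single unit can raise a small relative squared increment to about its square root, and no further. The difficulty is in iterating this fact. A unit responds most to its largest inputs, and their sizes are random and depend on $x$. The network might therefore attend, at each $x$, to exactly those units that are changing there.

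We measure this attention by assigning each unit a price, which can only fall when the magnitude of any unit in its layer grows. Such prices can be passed backward through a layer at the cost of one square root. At the first layer, monotonicity bounds the total attention that units can receive near their own centers.

## 7 Poisson process priors that attain the bounds

**Theorem 5 (Constructions).** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let $\lambda\ge0$ be integrable on $[0,1]$, with $\Lambda=\int_0^1\lambda\ge3$. Then*
$$
\sup_{0\le x\le y\le1}\Big|\operatorname{Cov}(f(x),f(y))-\exp\Big(-\int_x^y\lambda(c)\,dc\Big)\Big|\le\eta
$$
*holds for each of the following:*

*(a) some symmetric unimodal tanh prior with at most $\log_2\log\Lambda+C_\eta$ hidden layers and at most $C_\eta\Lambda$ units;*

*(b) some symmetric unimodal logistic prior with two hidden layers and $3(\Lambda+1)$ units in expectation.*

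As in PoRB-NET, the centers come from a Poisson process whose intensity $\lambda$ acts as a local inverse lengthscale. The variance is within $\eta$ of one for every such intensity.

The centers cut the interval into cells. The tanh network maps different cells to nearly orthogonal vectors, and the logistic network builds an indicator of each cell. The proofs are in Appendix C.

## 8 Discussion

The gap between logistic and tanh networks comes entirely from the prior. Rewriting a logistic network with tanh units adds a multiple of $\sum_kw^l_{jk}$ to each bias, so the biases come to depend on the signs of the weights. Theorem 1 shows that this dependence reduces the required depth from $\log_2\log N+O(1)$ to two. For ReLU networks, Theorem 2 shows that tuning centers, biases or weight variances cannot decouple amplitude from lengthscale. A designer must give up symmetric independent weights or change the architecture, for instance by adding normalization.

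Two questions remain. First, Theorem 4 uses unimodality to rule out exact cancellations, and we do not know whether symmetry alone is enough. Second, our constructions approximate the exponential kernel. The lower bounds also apply to the squared exponential kernel, but we do not give a matching construction for it.

## 9 Conclusion

Under symmetric unimodal weight priors, the depth needed for nearly constant amplitude and lengthscale $1/N$ depends sharply on the activation. It is one hidden layer for radial units, two for logistic units, and $\log_2\log N+O(1)$ for tanh units. ReLU units cannot achieve it at any depth.

## Appendix A: Proofs for ReLU networks

### A.1 Supporting result

Fix a deterministic network. Multiply the outgoing weights of each hidden unit $u$ by an independent uniform sign $\epsilon_u$. Write $z_u$ for the preactivation of $u$ and $y_u=\epsilon_u\sigma(z_u)$ for its signed output. These functions of $x$ are continuous and piecewise linear, with finitely many pieces.

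**Lemma 1 (Kinks cancel).** *Fix $t\in(0,1)$ and let $J(g)=g'(t+)-g'(t-)$. Then $\mathbb E[\chi(f(t))\,J(f)]=0$ for every function $\chi$.*

*Proof.* For a sign pattern $\epsilon$, let $Z(\epsilon)=\{u:z_u(t)=0\}$. Suppose $\epsilon'$ agrees with $\epsilon$ outside $Z(\epsilon)$. Since $\sigma(0)=0$, induction on the layers shows that the two patterns give the same values of all $z_u(t)$ and $y_u(t)$. In particular $Z(\epsilon')=Z(\epsilon)$.

The sign patterns therefore split into disjoint subcubes. On each subcube $Q$, the set $Z$, the signs outside $Z$ and all values at $t$ are fixed, while the signs in $Z$ are free. Let $\mathbb E_Q$ denote the average over $Q$. We show by induction on the layers that $\mathbb E_QJ(y_u)=0$ for every $u$.

- If $u\in Z$, then $J(y_u)=\epsilon_uJ(\sigma(z_u))$. The second factor depends only on signs in earlier layers and $\epsilon_u$ is free, so the average is zero.
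- If $u\notin Z$, then $J(y_u)=\epsilon_u\sigma'(z_u(t))J(z_u)$, and the first two factors are constant on $Q$. In the first layer $J(z_u)=0$. In later layers $J(z_u)$ is a fixed linear combination of the $J(y_v)$ from the previous layer.

Hence $\mathbb E_QJ(f)=0$. Since $f(t)$ is constant on $Q$, the lemma follows. ∎

### A.2 Main theorem

*Proof of Theorem 2.* In the setting of Lemma 1, $F(x)=\mathbb E\varphi(f(x))$ is a finite average of continuous, piecewise $C^2$ functions. The jump of $F'$ at $t$ is $\mathbb E[\varphi'(f(t))J(f)]=0$. So $F$ is $C^1$, and $F''=\mathbb E[\varphi''(f)f'^2]$ outside a finite set. Integrating by parts twice gives (3) for this ensemble.

A symmetric prior is unchanged when we insert the signs $\epsilon_u$. All terms in (3) are nonnegative, so Tonelli's theorem gives (3) for the prior.

Now assume $0<A<\infty$ and $\mathbb Ef=0$. Take $\varphi(y)=y^2$ and put $H(t)=\mathbb Ef'(t)^2$. At $x=1/2$, (3) reads
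$$
\int_0^1\min(t,1-t)\,H(t)\,dt=\tfrac12\big(A(0)^2+A(1)^2\big)-A(\tfrac12)^2<\infty . \tag{5}
$$
Since $G(x,t)\le\min(t,1-t)$, (3) and dominated convergence show that $A^2$ is continuous on $[0,1]$. Equation (3) also shows that $(A^2)'$ is locally absolutely continuous on $(0,1)$, with $(A^2)''=2H$ almost everywhere. Thus $H=A'^2+AA''$.

The function $\mathbb E|ff'|\le A\sqrt H$ is locally integrable, so Fubini's theorem gives $\mathbb E[ff']=AA'$ almost everywhere. Therefore
$$
\ell^{-2}=\mathbb E\Big(\frac{f'}A-\frac{A'f}{A^2}\Big)^2=\frac{H-A'^2}{A^2}=\frac{A''}A. \qquad ∎
$$

*Proof of Corollary 3.* (a) Suppose (1) holds. By (2) and the Cauchy–Schwarz inequality, $\int_{x_{i-1}}^{x_i}H\ge N$ for each $i$. The left side of (5) is then at least $\sum_{i=1}^N\min(i-1,N-i)\ge2$. The right side is at most $1$, a contradiction.

(b) Let $B(t)=\frac12\big(A(\frac12+t)+A(\frac12-t)\big)$. Then $B'(0)=0$, and $r=B''-B/\ell_0^2\ge0$ by (4). For $0\le t<1/2$,
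$$
B(t)=B(0)\cosh(t/\ell_0)+\ell_0\int_0^t\sinh\big((t-u)/\ell_0\big)\,r(u)\,du\ge A(\tfrac12)\cosh(t/\ell_0).
$$
Letting $t\to1/2$ gives the inequality.

For equality, put $u=x-\frac12$. Draw points $c_k$ from a Poisson process on $[-\frac12,\frac12]$ with intensity $2\ell_0^{-3}\sinh(2|c|/\ell_0)$. With independent standard normal $b,w_\pm,w_k$, set
$$
f=b+\frac{w_+\mathrm{ReLU}(u)+w_-\mathrm{ReLU}(-u)}{\ell_0}+\sum_kw_k\,\mathrm{ReLU}\big(\operatorname{sgn}(c_k)(u-c_k)\big).
$$
Then $H=\ell_0^{-2}\cosh(2u/\ell_0)$. The variance is even in $u$, equals $1$ at $u=0$, and has second derivative $2H$. So $A=\cosh(u/\ell_0)$ and $\ell=\ell_0$.

(c) Apply (3) with $x=1/2$ and $\varphi(y)=\sqrt{1+y^2}$. The integral must vanish. Since $\varphi''>0$, almost surely $f'=0$ almost everywhere. ∎

## Appendix B: Proof of the tanh lower bound

### Definitions and notation

By Khintchine's theorem, a symmetric unimodal variable has the law of $aU$, where $U$ is uniform on $[-\sqrt3,\sqrt3]$ and $a\ge0$ is independent of $U$ (Dharmadhikari and Joag-Dev, 1988, Chapter 1).

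We prove Theorem 4(a) with $\mathbb Ef(x_i)^2$ in place of the variance, which suffices after centering. Both inequalities are then linear in the prior, so we may condition on $\omega$ and on the scales $a$. From now on the widths, the first layer and the biases are deterministic, and
$$
w^l_{jk}=a^l_{jk}U^l_{jk},\qquad w_k=a_kU_k,
$$
with deterministic scales and independent uniform variables of variance one.

We use the following notation and facts.

- Let $g(v)=\sigma(\sqrt v)^2$ and $\kappa(v)=g(v)/v$, with $\kappa(0)$ defined as the limit. Both are continuous on $[0,\infty)$. The function $g$ is nondecreasing and $\kappa$ is nonincreasing.
- For a pair of vectors $h,h'$, let $S_k=\max(h_k^2,h_k'^2)$ and $D_k=(h_k-h_k')^2$. Note that $D_k\le4S_k$. For the pair $h^l(x_{i-1}),h^l(x_i)$ we write $S^l(i)$ and $D^l(i)$.
- We set $0/0=0$.
- Marginals of log-concave densities are log-concave (Prékopa, 1973).
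- There are universal $c,C>0$ such that every log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-c|x|}$ (Kim and Samworth, 2016, Theorem 5(a)).

A **pricing** of $n$ units is a family of continuous functions $\gamma_0,\dots,\gamma_n:[0,\infty)^n\to[0,\infty)$ with two properties. Each $\gamma_k$ is nonincreasing in every coordinate, and the **total**
$$
\Phi(u)=\gamma_0(u)+\sum_{k=1}^nu_k\gamma_k(u)
$$
is nondecreasing in every coordinate. The definition resembles cross-monotonic cost sharing (Moulin and Shenker, 2001). Since $u_j\gamma_j=\Phi-\gamma_0-\sum_{k\ne j}u_k\gamma_k$,
$$
u_j\gamma_j(u)\ \text{ is nondecreasing in }u_j. \tag{6}
$$

### B.1 Supporting results

**Lemma 2 (Relative increments).** *If $M=\max(|z|,|z'|)$, then $(\sigma(z)-\sigma(z'))^2\le4g(M^2)(z-z')^2/M^2$.*

*Proof.* By symmetry and oddness we may assume $z=M>0$. If $z'\ge0$, then $\sigma(z')\ge\sigma(z)z'/z$, so $0\le\sigma(z)-\sigma(z')\le\sigma(z)(z-z')/z$. If $z'<0$, then $0\le\sigma(z)-\sigma(z')\le2\sigma(z)$ and $(z-z')/z\ge1$. ∎

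**Lemma 3 (One unit).** *Fix $h,h'\in\mathbb R^n$, a bias $b$ and scales $a_k$. Let*
$$
z=b+\sum_ka_kU_kh_k,\qquad z'=b+\sum_ka_kU_kh'_k,\qquad M=\max(|z|,|z'|).
$$
*Put $V=b^2+\sum_ka_k^2S_k$ and $\Delta=\sum_ka_k^2D_k$, and assume $V>0$. For a universal constant $C_0\ge12$ and all $t>0$,*
$$
\mathbb P(M\le t\sqrt V)\le C_0t,\qquad
\mathbb E\Big[\Big(1+\frac{M^2}V\Big)\frac{(z-z')^2}{M^2}\Big]\le9C_0\sqrt{\frac\Delta V}. \tag{7}
$$

*Proof.* Rescale so that $V=1$. Since $\mathbb Ez^2+\mathbb Ez'^2\ge1$, we may assume $b^2+R^2\ge1/2$, where $R^2=\sum_ka_k^2h_k^2$. After adding coordinates with $a_k=0$, we may also assume $n\ge2$.

Choose orthonormal vectors $e_1,e_2$ such that $(a_kh_k)_k=Re_1$ and $(a_k(h_k-h_k'))_k$ lies in their span. Let $X=(\langle U,e_1\rangle,\langle U,e_2\rangle)$. Then
$$
z=b+RX_1,\qquad (z-z')^2\le\Delta|X|^2 .
$$
The vector $X$ has mean zero, identity covariance and a log-concave density $p$. The envelope bound gives $\int(1+|x|^2)p(x)\,dx_2\le C'e^{-c'|x_1|}$ with universal constants. We claim that
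$$
\mathbb E\big[(1+|X|^2)\mathbf 1\{|z|\le t\}\big]\le C_0t . \tag{8}
$$

- If $t\ge1/4$, the left side is at most $3\le12t$.
- If $t<1/4$ and $R\ge1/2$, the event confines $X_1$ to an interval of length at most $4t$.
- If $t<1/4$ and $R<1/2$, then $|b|>1/2$. The event is empty when $R=0$. Otherwise it confines $X_1$ to an interval of length $2t/R$ on which $|x_1|\ge1/(4R)$, and $\sup_{R>0}R^{-1}e^{-c'/(4R)}$ is finite.

This proves (8), and the first bound in (7) follows because $M\ge|z|$.

For the second bound, almost surely
$$
\frac{(z-z')^2}{M^2}\le\min\Big(4,\frac{\Delta|X|^2}{z^2}\Big)\le4(1+|X|^2)\int_0^1\mathbf 1\big\{|z|\le\sqrt{\Delta/r}\big\}\,dr .
$$
By (8), its expectation is at most $8C_0\sqrt\Delta$. Finally, $\mathbb E(z-z')^2=\Delta\le2\sqrt\Delta$, because $\Delta\le4$. ∎

**Lemma 4 (Passing a pricing through a layer).** *Consider a layer of $m$ units $\sigma(b_j+\sum_ka_{jk}U_{jk}h_k)$ with $n$ inputs, and a pricing $\gamma$ of these units with total $\Phi$. There is a pricing $\tilde\gamma$ of the inputs, with total $\tilde\Phi$, that has the following property. For every pair $h,h'\in\mathbb R^n$, the quantities $S^+,D^+$ of the output pair satisfy*
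$$
\tilde\Phi(S)\le\mathbb E\,\Phi(S^+),\qquad
\mathbb E\sum_jD_j^+\gamma_j(S^+)\le C_1\Big(\tilde\Phi(S)\sum_kD_k\tilde\gamma_k(S)\Big)^{1/2}, \tag{9}
$$
*where $C_1=108C_0^3$.*

*Proof.* **Construction.** Let $\xi_1,\dots,\xi_m$ be independent and uniform on $(0,1/C_0)$. For $u\in[0,\infty)^n$, define
$$
V_j(u)=b_j^2+\sum_ka_{jk}^2u_k,\qquad Y_j(u)=g\big(\xi_j^2V_j(u)\big),\qquad
\Gamma_j(u)=\mathbb E\big[\gamma_j(Y(u))\,\xi_j^2\,\kappa(\xi_j^2V_j(u))\big].
$$
Each $Y_j$ is nondecreasing in $u$, each $\Gamma_j$ is continuous and nonincreasing, and $V_j\Gamma_j=\mathbb E[Y_j\gamma_j(Y)]$. Set
$$
\tilde\gamma_0=\mathbb E\gamma_0(Y)+\sum_jb_j^2\Gamma_j,\qquad\tilde\gamma_k=\sum_ja_{jk}^2\Gamma_j .
$$
These functions are continuous and nonincreasing. Their total is
$$
\tilde\Phi=\mathbb E\gamma_0(Y)+\sum_jV_j\Gamma_j=\mathbb E\Phi(Y),
$$
which is nondecreasing. So $\tilde\gamma$ is a pricing.

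**First inequality.** Fix $h,h'$, and evaluate $V_j,Y_j,\Gamma_j$ at $u=S$. Let $z_j,z'_j,M_j,\Delta_j$ be the quantities of Lemma 3 for unit $j$. The variables $S_j^+=g(M_j^2)$ are independent. By (7), $M_j$ stochastically dominates $\xi_j\sqrt{V_j}$, and this is trivially true when $V_j=0$. So $S_j^+$ stochastically dominates $Y_j$. Since $\Phi$ is nondecreasing, $\mathbb E\Phi(S^+)\ge\mathbb E\Phi(Y)$.

**Second inequality.** If $V_j=0$, then $D_j^+=0$. Fix $j$ with $V_j>0$, and define
$$
\bar\gamma(t)=\mathbb E\gamma_j(Y_1,\dots,Y_{j-1},t,Y_{j+1},\dots,Y_m),\qquad\psi(v)=g(v)\,\bar\gamma(g(v)).
$$
By (6), $\psi$ is nondecreasing. Also $\psi(v)/v=\kappa(v)\bar\gamma(g(v))$ is nonincreasing. These two properties give
$$
\psi(M_j^2)\le\psi(V_j)\Big(1+\frac{M_j^2}{V_j}\Big),\qquad
V_j\Gamma_j=\mathbb E\psi(\xi_j^2V_j)\ge\psi(V_j)\,\mathbb E\xi_j^2=\frac{\psi(V_j)}{3C_0^2}.
$$
Condition on unit $j$. The other units are independent of it, and replacing their values $S_i^+$ by $Y_i$ can only increase the mean of $\gamma_j$. Combining this with Lemmas 2 and 3,
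$$
\mathbb E[D_j^+\gamma_j(S^+)]\le\mathbb E[D_j^+\bar\gamma(S_j^+)]
\le4\,\mathbb E\Big[\psi(M_j^2)\frac{(z_j-z_j')^2}{M_j^2}\Big]
\le36C_0\,\psi(V_j)\sqrt{\frac{\Delta_j}{V_j}}
\le C_1\Gamma_j\sqrt{V_j\Delta_j}.
$$
Sum over $j$ and apply the Cauchy–Schwarz inequality. The result follows from $\sum_j\Gamma_jV_j\le\tilde\Phi(S)$ and $\sum_j\Gamma_j\Delta_j=\sum_kD_k\tilde\gamma_k(S)$. ∎

**Lemma 5 (First layer).** *Every pricing of the first layer satisfies*
$$
\sum_{i=1}^N\sum_kD^1_k(i)\,\gamma_k(S^1(i))\le35\,\bar\Phi,\qquad\text{where }\ \bar\Phi=\frac1N\sum_{i=1}^N\Phi(S^1(i)).
$$

*Proof.* We drop the superscript. Units with $s_k=0$ have $D_k=0$, so sums over $k$ below run over the other units.

**Distance to the center.** Let $d_k$ be the distance from $c_k$ to $[0,1]$. Choose $i_k$ so that $[x_{i_k-1},x_{i_k}]$ contains the point of $[0,1]$ nearest to $c_k$. Put $r_k(i)=\max(|x_{i-1}-c_k|,|x_i-c_k|)$. Then $S_k(i)=g(s_k^2r_k(i)^2)$, and
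$$
|i-i_k|\le N\,(r_k(i)-d_k)\le|i-i_k|+1 .
$$
It follows that
$$
S_k(i)\le S_k(i')\quad\text{whenever }|i-i_k|<|i'-i_k|. \tag{10}
$$
Lemma 2 and the bound $D_k\le4S_k$ also give
$$
D_k(i)\le\frac{4S_k(i)}{\max(1,|i-i_k|)^2}. \tag{11}
$$

**Total price near the centers.** For $m\ge1$, let
$$
P_m=\sum_k\ \sum_{i:\,|i-i_k|\le m}S_k(i)\,\gamma_k(S(i)).
$$
Let $I\subset\{1,\dots,N\}$ be a nonempty residue class modulo $2m+1$. Let $S^I$ be the coordinatewise minimum of the vectors $S(i)$ over $i\in I$.

For each $k$, at most one $i\in I$ satisfies $|i-i_k|\le m$. For that $i$, (10) gives $S_k(i)=S_k^I$, and monotonicity gives $\gamma_k(S(i))\le\gamma_k(S^I)$. So the terms of $P_m$ with $i\in I$ sum to at most
$$
\sum_kS_k^I\gamma_k(S^I)\le\Phi(S^I)\le\frac1{|I|}\sum_{i\in I}\Phi(S(i)).
$$
We have $|I|\ge\max(1,\lfloor N/(2m+1)\rfloor)\ge N/(4m+2)$. Summing over the classes gives $P_m\le(4m+2)\bar\Phi$.

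**Summation.** By (11) and telescoping, the sum in the lemma is at most
$$
4\sum_{m\ge1}\Big(\frac1{m^2}-\frac1{(m+1)^2}\Big)P_m\le8\bar\Phi\sum_{m\ge1}\Big(\frac1m+\frac1{m+1}\Big)^2=8\Big(1+\frac{\pi^2}3\Big)\bar\Phi\le35\,\bar\Phi. \qquad ∎
$$

### B.2 Main theorem

*Proof of Theorem 4(a) and (b).* Let $\gamma^L$ be any pricing of the last hidden layer. Lemma 4 produces pricings $\gamma^{L-1},\dots,\gamma^1$ of the earlier layers. These are deterministic functions and do not depend on $i$. Write $\Phi^l$ for the totals, and put
$$
\mathcal D_l=\sum_{i=1}^N\mathbb E\sum_kD^l_k(i)\,\gamma^l_k(S^l(i)),\qquad
\mathcal S_l=\sum_{i=1}^N\mathbb E\,\Phi^l(S^l(i)).
$$
These are finite, because the weights are bounded.

The weights of layer $l$ are independent of the earlier layers. Apply (9) conditionally on those layers, and then use the Cauchy–Schwarz inequality. This gives
$$
\mathcal S_{l-1}\le\mathcal S_l,\qquad\mathcal D_l\le C_1\sqrt{\mathcal S_{l-1}\mathcal D_{l-1}} .
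$$
Lemma 5 gives $\mathcal D_1\le35\,\mathcal S_1/N\le C_1^2\,\mathcal S_1/N$. By induction on $l$,
$$
\mathcal D_L\le C_1^2\,N^{-2^{1-L}}\,\mathcal S_L . \tag{12}
$$

**Part (a).** Take $\gamma^L_0=0$ and $\gamma^L_k=a_k^2$. Then $\mathcal D_L=\sum_i\mathbb E(f(x_i)-f(x_{i-1}))^2$ and $\mathcal S_L\le2\sum_{i=0}^N\mathbb Ef(x_i)^2$. So (12) gives the claim.

**Part (b).** Absorb the level $y$ into $b$. Let $V(u)=b^2+\sum_ka_k^2u_k$. For $\epsilon>0$, take
$$
\gamma^L_0=\frac{\epsilon+b^2}{\epsilon+V},\qquad\gamma^L_k=\frac{a_k^2}{\epsilon+V}.
$$
This is a pricing with total $1$. Put $\rho_i=\sum_ka_k^2D^L_k(i)/V(S^L(i))$. Letting $\epsilon\downarrow0$ in (12) gives $\sum_i\mathbb E\rho_i\le C_1^2N^{1-2^{1-L}}$.

If $z<0\le z'$, then $(z-z')^2\ge\max(|z|,|z'|)^2>0$. So by (7), the probability of an upcrossing at step $i$, given the hidden layers, is at most $9C_0\sqrt{\rho_i}$. This also holds when $V(S^L(i))=0$, since both outputs then vanish. By the Cauchy–Schwarz inequality, the expected number of upcrossings is at most $9C_0C_1N^{1-2^{-L}}$. ∎

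## Appendix C: Proofs for the constructions

### Definitions and notation

Fix integers $n,L\ge1$, a number $\eta\in(0,1)$, and at most $n$ centers in $[0,1]$. We first define a network with sign activation.

Its first layer has $2n$ units. There is one unit $\operatorname{sgn}(x-c)$ for each center $c$, and the others are the constant $\operatorname{sgn}(1)$. Layers $2,\dots,L$ have independent standard normal weights, zero biases, and width
$$
W=\big\lceil3\cdot25^L\sqrt n/\eta^2\big\rceil .
$$
The output $f$ has zero bias and independent centered normal weights whose variances are equal and sum to one.

Let $f_\beta$ be the same network with $\tanh(\beta\,\cdot)$ in place of $\operatorname{sgn}$. Absorbing $\beta$ into the parameters shows that $f_\beta$ has a symmetric unimodal tanh prior.

Fix two inputs $x,y$ that are not centers. Let $q_l$ be the fraction of units in layer $l$ of the sign network that differ at $x$ and $y$. Two sign vectors that differ in a fraction $q$ of their coordinates make an angle $2\arcsin\sqrt q$. A Gaussian hyperplane therefore separates them with probability
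$$
\tau(q)=\tfrac2\pi\arcsin\sqrt q .
$$
As in Jonasson et al. (2023), $Wq_{l+1}$ is binomial with parameters $W$ and $\tau(q_l)$, given the earlier layers. Moreover,
$$
\operatorname{Var}f(x)=1,\qquad\operatorname{Cov}(f(x),f(y))=1-2\,\mathbb Eq_L,\qquad\mathbb P(f(x)<0<f(y))=\tfrac12\,\mathbb E\tau(q_L). \tag{13}
$$
If no center lies between $x$ and $y$, then $q_L=0$. Otherwise $1/(2n)\le q_1\le1/2$, and we define $\bar q_1=q_1$ and $\bar q_{l+1}=\tau(\bar q_l)$.

### C.1 Supporting results

**Lemma 6 (Separation of cells).** *Suppose a center lies between $x$ and $y$. Then $\frac15n^{-2^{1-l}}\le\bar q_l\le\frac12$ for all $l\ge1$, and*
$$
\mathbb E|q_L-\bar q_L|\le\eta\,\bar q_L,\qquad\mathbb E|\tau(q_L)-\bar q_{L+1}|\le3\eta\,\bar q_{L+1}.
$$

*Proof.* On $[0,1/2]$ the map $\tau$ is increasing and strictly concave, and it fixes both endpoints. So $\bar q_l$ is nondecreasing and tends to $1/2$. Since $\tau(q)\ge\frac2\pi\sqrt q$, induction gives
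$$
\bar q_l\ge\frac4{\pi^2}(2n)^{-2^{1-l}}\ge\frac15n^{-2^{1-l}} .
$$
The same inequality for $\tau$ gives $\bar q_2\ge1/(3\sqrt n)$.

Let $0<\bar q\le1/2$ and $0\le q\le1$. By convexity, the chord of $\arcsin$ between $\sqrt{\bar q}$ and $\sqrt q$ is no steeper than the chord between $1/\sqrt2$ and $1$, whose slope is less than $3$. Also $|\sqrt q-\sqrt{\bar q}|\le|q-\bar q|/\sqrt{\bar q}$. Hence
$$
\frac{|\tau(q)-\tau(\bar q)|}{\tau(\bar q)}\le3\,\frac{|q-\bar q|}{\bar q}. \tag{14}
$$
Put $\epsilon_l=\mathbb E|q_l-\bar q_l|/\bar q_l$ and $\theta=(W\bar q_2)^{-1/2}\le5^{-L}\eta$. The binomial variance and (14) give
$$
\mathbb E|q_{l+1}-\tau(q_l)|\le\sqrt{\mathbb E\tau(q_l)/W}\le\sqrt{(1+3\epsilon_l)\,\bar q_{l+1}/W}.
$$
Therefore $\epsilon_{l+1}\le3\epsilon_l+\theta\sqrt{1+3\epsilon_l}\le5\epsilon_l+\theta$. Since $\epsilon_1=0$, we get $\epsilon_L\le5^L\theta\le\eta$. The last claim follows from (14). ∎

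**Lemma 7 (From sign to tanh).** *For fixed $n,L,\eta$, we have $\mathbb E(f_\beta(x)-f(x))^2\to0$ as $\beta\to\infty$. The convergence is uniform over all sets of at most $n$ centers and all $x$ at distance at least $\beta^{-1/2}$ from them. For every $x$ the expectation is at most $4$.*

*Proof.* The expectation is the average, over the last hidden layer, of the mean squared differences between the two networks. So it is at most $4$.

For $\beta\ge1$ and $x$ as stated, the first layer of $f_\beta$ is within $1-\tanh\sqrt\beta$ of the first layer of $f$ in each coordinate. The latter is one of the finitely many vectors in $\{\pm1\}^{2n}$. Almost surely, for each of these vectors, all later preactivations of the sign network are nonzero. Induction on the layers gives almost sure convergence of the last hidden layer, uniformly in the centers and in $x$. Bounded convergence completes the proof. ∎

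### C.2 Main theorems

*Proof of sharpness in Theorem 4.* Take $n=N$ and $\eta=1/6$, and put one center at the midpoint of each grid cell. By (13) and Lemma 6, for every $i$,
$$
\mathbb E(f(x_i)-f(x_{i-1}))^2=4\,\mathbb Eq_L\ge\tfrac23N^{-2^{1-L}},\qquad
\mathbb P(f(x_{i-1})<0<f(x_i))\ge\tfrac14\bar q_{L+1}\ge\tfrac1{20}N^{-2^{-L}}.
$$
The variances sum to $N+1\le2N$. So the sign network satisfies the reverse inequalities with constants $1/3$ and $1/20$.

By Lemma 7, $f_\beta\to f$ in $L^2$ at the grid points. Second moments therefore converge. The lower limit of the probability of each open event above is at least its probability under $f$. Both reverse inequalities thus hold for $f_\beta$ with constant $1/25$ once $\beta$ is large. ∎

*Proof of Theorem 5(a).* It is enough to obtain error $5\eta$. Let $n=\lceil\Lambda/\eta\rceil$. Draw centers from a Poisson process with intensity $\lambda$. If there are more than $n$, keep the leftmost $n$. By Markov's inequality this happens with probability at most $\eta$.

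Choose $m_\eta$ so that the $m_\eta$-th iterate of $\tau$ at $1/14$ is at least $(1-\eta)/2$. Set
$$
L_0=1+\lceil\log_2\log n\rceil,\qquad L=L_0+m_\eta .
$$
Suppose a retained center lies between $x$ and $y$. Lemma 6 gives $\bar q_{L_0}\ge1/(5e)>1/14$, so $0\le1-2\bar q_L\le\eta$. By (13) and Lemma 6, the covariance given the centers is at most $2\eta$ in absolute value. If no retained center lies between $x$ and $y$, that covariance is $1$.

The Poisson process has no point in $[x,y]$ with probability $\exp(-\int_x^y\lambda)$. The conditional means are zero, and discarding centers contributes an error of at most $2\eta$. So the covariance of $f$ is within $4\eta$ of the target.

The probability that some center lies within $\beta^{-1/2}$ of $x$ is at most $\int_{|c-x|<\beta^{-1/2}}\lambda(c)\,dc$. This tends to zero uniformly in $x$, because $\lambda$ is integrable. By Lemma 7, $\sup_x\mathbb E(f_\beta(x)-f(x))^2\to0$. For large $\beta$, the covariance of $f_\beta$ is therefore uniformly within $5\eta$ of the target.

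Finally, $L\le\log_2\log\Lambda+O_\eta(1)$ and $25^L=O_\eta(\log^5n)$. The number of units is at most $2n+LW=O_\eta(\Lambda)$. ∎

*Proof of Theorem 5(b).* Let $\sigma(z)=1/(1+e^{-z})$. Let $c_1<\dots<c_K$ be the Poisson points, and put $c_0=-1$ and $c_{K+1}=2$. For $0\le p\le K$, define
$$
h_p(x)=\sigma\Big(\beta\big[U_p\,\sigma(\beta(x-c_p))+U'_p\,\sigma(\beta(c_{p+1}-x))-1\big]\Big),\qquad f_\beta=\sum_{p=0}^Kw_ph_p .
$$
Here $U_p,U_p'$ are uniform on $[-1,1]$, $w_p\sim\mathcal N(0,8)$, and all are independent. This is a symmetric unimodal prior with two hidden layers and $3(K+1)$ units.

As $\beta\to\infty$, the bracket tends to $U_p+U_p'-1$ inside $(c_p,c_{p+1})$. Outside the closure of this cell it tends to $U_p-1$ or $U_p'-1$, and both are almost surely negative. So $h_p(x)$ tends to
$$
h^\infty_p(x)=\mathbf 1\{c_p<x<c_{p+1}\}\,\mathbf 1\{U_p+U_p'>1\}.
$$
Since $\mathbb P(U_p+U_p'>1)=1/8$, the process $f=\sum_pw_ph_p^\infty$ has covariance
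$$
\mathbb P(x\text{ and }y\text{ lie in the same cell})=\exp\Big(-\int_x^y\lambda\Big).
$$

It remains to show that $\mathbb E(f_\beta(x)-f(x))^2=8\,\mathbb E\sum_p(h_p(x)-h_p^\infty(x))^2$ tends to zero uniformly in $x$. The sum is at most $K+1$. Its supremum over all $x$ at distance at least $\beta^{-1/2}$ from the centers tends to zero almost surely, and hence in mean. The event that a center lies closer to $x$ has probability tending to zero uniformly in $x$. Since $\mathbb E(K+1)^2<\infty$, its contribution vanishes uniformly by the Cauchy–Schwarz inequality. Taking $\beta$ large completes the proof. ∎
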